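\documentclass[11pt]{amsart}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\gX}{\mathbf{X}}
\newcommand{\gx}{\mathbf{x}}
\newcommand{\ga}{\mathbf{a}}
\newcommand{\gj}{\mathbf{j}}
\newcommand{\Rm}[1]{\mathcal{R}^{\mathrm{#1}}_{\mathrm{meta}}}
\newcommand{\Rs}[1]{\mathcal{R}^{\mathrm{#1}}_{\mathrm{Sobol}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\soft}{soft}

\begin{document}
\title[Minimax rates for metamodels and Sobol indices]
{Minimax rates for metamodels and Sobol indices of bounded models in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

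\begin{abstract}
We consider a bounded model of $d$ independent inputs with interactions of order at most $k$, whose Hoeffding components lie in the unit balls of ANOVA kernel spaces of Sobolev regularity $\alpha$. No sparsity is assumed. For large $d$ we determine, up to powers of $\log(nd)$, the minimax rates for estimating the model and for estimating all its Sobol indices in $\ell^1$ norm from an $n$-sample. The results hold at every noise level, zero included. For a fixed positive noise level the exponent of $1/n$ is $\min\{\beta/(k+1),(2\alpha-1)/(2\alpha k)\}$, with $\beta=2\alpha/(2\alpha+1)$ for the metamodel and $\beta=4\alpha/(4\alpha+1)$ for the indices. Choosing the design does not improve the first rate, and it changes the second to the one with $\beta=1$. The proofs rest on a two-scale inequality for the coefficients of bounded models.

\medskip\noindent
\textsc{R\'esum\'e.} Pour un mod\`ele born\'e \`a entr\'ees ind\'ependantes et \`a interactions d'ordre au plus $k$, nous d\'eterminons, \`a des facteurs logarithmiques pr\`es, les vitesses minimax d'estimation du mod\`ele et de l'ensemble de ses indices de Sobol en grande dimension, sans hypoth\`ese de parcimonie et pour tout niveau de bruit.
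\end{abstract}
\maketitle

\section{Introduction}

We observe $n$ runs $(\gX_i,Y_i)$ of the regression model
\begin{equation}\label{model}
Y=m(\gX)+\sigma\varepsilon ,
\end{equation}
where $\gX$ is uniform on $[0,1]^d$, $\varepsilon$ is an independent standard Gaussian variable and $0\le\sigma\le1$. The value $\sigma=0$ describes a deterministic computer code. Other independent inputs are brought to this form by their quantile functions. The Hoeffding decomposition writes $m=m_0+\sum_v m_v$ as a sum of centered orthogonal terms indexed by the non-empty sets $v\subseteq\{1,\dots,d\}$, and the Sobol indices \cite{Sobol} are
\[
S_v=V_v/\Var(m(\gX)),\qquad V_v=\|m_v\|_2^2 .
\]
We ask how many runs are needed, when $d$ is large, to build a metamodel of $m$ and to estimate all these indices.

Huet and Taupin \cite{HT} treat the two tasks together. They fit a penalized least-squares metamodel in the ANOVA kernel spaces of Durrande et al.\ \cite{Durrande} and compute the indices of the fit. Their oracle inequality charges a univariate rate for each selected group $v$, so it is informative when few groups matter. They give no lower bound, and their bounds for the indices are deduced from those for the metamodel.

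Let us recall related results. Kernel methods for sparse additive and ANOVA models were studied by Lin and Zhang \cite{LZ}, Meier et al.\ \cite{MGB} and Koltchinskii and Yuan \cite{KY}. For additive models, minimax rates were obtained by Raskutti et al.\ \cite{RWY} under exact sparsity and by Yuan and Zhou \cite{YZ} under approximate sparsity. Raskutti et al.\ also showed, by an upper bound, that a constraint on $\|m\|_\infty$ makes the additive problem easier when the number of components is large. For a computer code, a bound on the output is often known in advance, whereas sparsity is what the analysis is meant to reveal.

Boundedness has been exploited much further for discrete inputs. A bounded polynomial of low degree on $\{-1,1\}^d$ is close to a function of few variables (Dinur et al.\ \cite{DFKO}). Eskenazis and Ivanisvili \cite{EI} had the idea of combining thresholding with the inequality of Littlewood \cite{Littlewood} and Bohnenblust and Hille \cite{BH}, and learned such polynomials from $O(\log d)$ observations. The inequality has been extended to finite alphabets, with constants depending on their size, see Defant et al.\ \cite{DGMMM} and Slote and Volberg \cite{SV}. These works are our starting point. For continuous inputs, however, we shall see that the Bohnenblust--Hille inequality alone does not give the right exponents.

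\subsection*{Our contributions}
We consider the functions of the class of \cite{HT} that are bounded by $1$ and have interactions of order at most $k\ge2$, for a kernel of Sobolev regularity $\alpha>1/2$. Let
\begin{equation}\label{exponents}
\kappa=\frac{2\alpha-1}{2\alpha k},\qquad
(\beta_1,\beta_2,\beta_3)=\Big(\frac{2\alpha}{2\alpha+1},\frac{4\alpha}{4\alpha+1},1\Big),\qquad
\gamma_i=\min\Big\{\frac{\beta_i}{k+1},\kappa\Big\},
\end{equation}
and
\begin{equation}\label{tn}
t_n=\frac{\sigma^2}{n}+n^{-1/(1-\gamma_1)} .
\end{equation}
We prove that for large $d$ the minimax risks are, up to powers of $\log(nd)$, as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
& $n$-sample & best sequential design\\\hline
metamodel, loss $\|\widehat f-m\|_2^2$ & $t_n^{\gamma_1}$ & $t_n^{\gamma_1}$\\
all indices, loss $\sum_v|\widehat V_v-V_v|$ & $t_n^{\gamma_2}$ & $n^{-\gamma_3}$ \ ($\sigma>0$ fixed)
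\end{tabular}
\end{center}
The three entries involving $t_n$ are uniform in $\sigma\in[0,1]$. All four are attained by explicit estimators, computable in time polynomial in $n$ and $d$. We also show that oracle bounds which count the selected groups miss the minimax rate by a power of $n$ when $2\alpha<k+1$.

Sections~\ref{meta.st} and~\ref{sens.st} describe the class and the estimators. The results are stated in Section~\ref{res.st}. Section~\ref{sketch.st} outlines the arguments and Section~\ref{proofs.st} contains the proofs.

\section{Meta-modelling}\label{meta.st}

Throughout, $k\ge2$ and $\alpha>1/2$ are fixed, $n,d\ge3$ and $L=\log(nd)$. The letters $C$ and $c$ denote positive constants that depend only on $k$, $\alpha$ and the kernel, and that may change from line to line. Numbered constants are of the same kind and are taken large enough. Since $L\ge2$, a constant can be absorbed in a power of $L$. Note that $\gamma_1\le\gamma_2\le\gamma_3\le1/3$ and $n^{-3/2}\le t_n\le 2/n$.

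\subsection{RKHS construction}
Let $\cH_0$ be the reproducing kernel Hilbert space (RKHS) of the centered functions of the Sobolev space $H^\alpha([0,1])$, with any Hilbert norm equivalent to the Sobolev norm. The Brownian and Mat\'ern kernels used in \cite{HT} correspond to $\alpha=1$ and $\alpha=2$. Let $\cH_v=\bigotimes_{a\in v}\cH_0$, and let $\cP_k$ be the collection of sets $v$ with $1\le|v|\le k$. Our class is
\[
\cF=\Big\{m=m_0+\sum_{v\in\cP_k}m_v\ :\ \|m_v\|_{\cH_v}\le1\text{ for all }v,\quad \|m\|_\infty\le1\Big\}.
\]
All the components may be non-zero.

\subsection{Expanding the Hoeffding decomposition of $m$}
Take sufficiently regular wavelets on the interval \cite{CDV}, and replace the scaling functions by an orthonormal basis of their centered linear combinations. After renumbering the levels, we get an orthonormal basis $(\psi_{j,\ell})_{j\ge0,\,\ell\in I_j}$ of the centered square-integrable functions such that
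\begin{equation}\label{wav}
|I_j|\le C2^j,\qquad \|\psi_{j,\ell}\|_1\le C2^{-j/2},\qquad \sup_x\sum_{\ell\in I_j}|\psi_{j,\ell}(x)|\le C2^{j/2},
\end{equation}
and $\sum_{j,\ell}2^{2j\alpha}\langle g,\psi_{j,\ell}\rangle^2\le C\|g\|_{\cH_0}^2$.

For $v=\{a_1,\dots,a_r\}$, let $\Lambda_v$ index the products $\psi_\lambda(\gx)=\prod_{i\le r}\psi_{j_i,\ell_i}(x_{a_i})$, and call $q_\lambda=2^{j_1+\dots+j_r}$ the resolution of $\lambda$. Let $\Lambda$ be the union of the $\Lambda_v$, $v\in\cP_k$, and of an index $0$ with $\psi_0=1$ and $q_0=1$. Put $\theta_\lambda=\langle m,\psi_\lambda\rangle$. For $m\in\cF$, $v\in\cP_k$ and $Q\ge1$,
\begin{equation}\label{smooth}
\sum_{\lambda\in\Lambda_v}q_\lambda^{2\alpha}\theta_\lambda^2\le C,\qquad
\#\{\lambda\in\Lambda_v:q_\lambda\le Q\}\le CQ\log^k(eQ).
\end{equation}

\subsection{Selection step}\label{select.st}
We use soft thresholding \cite{Donoho}, $\soft(x,h)=\mathrm{sign}(x)(|x|-h)_+$, and lower the threshold as the residuals decrease. Let $\tau_i=2^{-i}$ and let $T$ be the largest integer with $\tau_T\ge L^{C_2}t_n$. Split the sample into $T+1$ batches, each made of $B=\lceil C_1L\rceil$ blocks of size $b=\lfloor n/((T+1)B)\rfloor$. If $T<0$ or $b<2$, the estimators of this section and of Section~\ref{iid.st} are set to zero.

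Start from $\widehat f^{\,0}=0$. For $0\le i<T$, given $\widehat f^{\,i}=\sum_\lambda\widehat\theta^{\,i}_\lambda\psi_\lambda$, take a new batch. For each $\lambda$ with $q_\lambda\le n^2$, let $\delta_\lambda$ be the median of the block averages of $\psi_\lambda(\gX)(Y-\widehat f^{\,i}(\gX))$, and set
\[
\widehat\theta^{\,i+1}_\lambda=\soft\big(\widehat\theta^{\,i}_\lambda+\delta_\lambda,\ 2\sqrt{\tau_{i+1}}\big).
\]
The other coefficients stay equal to zero. The metamodel is $\widehat f=\widehat f^{\,T}$, and we write $\tau=\tau_T$.

\section{Sensitivity analysis}\label{sens.st}

\subsection{Sobol indices}
We estimate the vector $(V_v)_{v\in\cP_k}$ in $\ell^1$ norm. If the $\widehat V_v$ are replaced by their positive parts and normalized to have sum one, the resulting indices satisfy
\[
\sum_v|\widehat S_v-S_v|\le \frac{2}{\Var(m(\gX))}\sum_v|\widehat V_v-V_v| .
\]
This loss therefore controls all sums of indices at once, in particular the closed and total indices of all groups of variables.

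\subsection{Estimation of Sobol indices from an $n$-sample}\label{iid.st}
With $g=m-\widehat f$ we have
\begin{equation}\label{expand}
V_v=\|\widehat f_v\|_2^2+2\langle\widehat f_v,g_v\rangle+\|g_v\|_2^2 .
\end{equation}
As is usual for quadratic functionals \cite{BR,CL}, we estimate the last two terms on new data. Let $\xi_i=Y_i-\widehat f(\gX_i)$ be the residuals in the last batch, and put $Q=\tau^{-2/(4\alpha+1)}$ and $s=L^{C_3}\tau^{\beta_2}$. Let $A_v$ and $U_v$ be the medians, over the blocks of this batch, of
\[
\frac1b\sum_i\xi_i\widehat f_v(\gX_i)\qquad\text{and}\qquad
\frac1{b(b-1)}\sum_{i\ne i'}\xi_i\xi_{i'}\sum_{\lambda\in\Lambda_v,\ q_\lambda\le Q}\psi_\lambda(\gX_i)\psi_\lambda(\gX_{i'}).
\]
The estimator is $\widehat V_v=\|\widehat f_v\|_2^2+2A_v+U_v\mathbf 1\{U_v>3s\}$.

\subsection{Estimation of Sobol indices from a chosen design}\label{design.st}
Draw two independent uniform points $\gx^{+},\gx^{-}$. For $z\in\{-1,1\}^d$ let $F(z)=m(x_1^{z_1},\dots,x_d^{z_d})$, and let $\phi_v=2^{-d}\sum_zF(z)\prod_{a\in v}z_a$ be the factorial effects of this two-level experiment. The pick-freeze identity (see \cite[Theorem 2]{Owen}) reads
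\[
\E F(z)F(z')=m_0^2+\sum_vV_v\prod_{a\in v}\frac{1+z_az'_a}2 .
\]
Hence, for $v\in\cP_k$ and with sums over $v'\in\cP_k$,
\begin{equation}\label{inversion}
W_v:=\E\phi_v^2=\sum_{v'\supseteq v}2^{-|v'|}V_{v'},\qquad
V_v=2^{|v|}\sum_{v'\supseteq v}(-1)^{|v'|-|v|}W_{v'} .
\end{equation}

We estimate $W_v$ by multilevel Monte Carlo \cite{Giles}. An experiment of level $i\ge1$ draws a new pair $\gx^\pm$ and runs the model at $2^i$ independent uniform vertices $z$. Let $\eta_i=(C_4L2^{-i})^{1/2}$. Define $\widehat\phi_{v,i}$ by averaging $Y\prod_{a\in v}z_a$ over these runs, soft thresholding at $\eta_i$ and clipping to $[-1,1]$. Compute $\widehat\phi_{v,i-1}$ from the first half of the same runs, with the convention $\widehat\phi_{v,0}=0$, and put $\Delta_{v,i}=\widehat\phi_{v,i}^{\,2}-\widehat\phi_{v,i-1}^{\,2}$.

Let $I$ be the largest integer with $I2^I\le n$. For $1\le i\le I$, let $\overline\Delta_{v,i}$ be the average of $\Delta_{v,i}$ over $M_i=\lfloor n/(I2^i)\rfloor$ independent experiments of level $i$. The estimator of $V_v$ is obtained by inserting $\widehat W_v=\sum_{i\le I}\overline\Delta_{v,i}$ in \eqref{inversion}. This design has at most $n$ runs and does not depend on the outputs.

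\section{Theoretical results: minimax rates}\label{res.st}

\subsection{Notations and main theorems}
For an $n$-sample from \eqref{model}, let
\[
\Rm{iid}=\inf_{\widehat f}\sup_{m\in\cF}\E\|\widehat f-m\|_2^2,\qquad
\Rs{iid}=\inf_{\widehat V}\sup_{m\in\cF}\E\sum_{v\in\cP_k}|\widehat V_v-V_v| .
\]
Define $\Rm{seq}\le\Rm{iid}$ and $\Rs{seq}\le\Rs{iid}$ by also taking the infimum over sequential designs, in which each $\gX_i$ is a possibly randomized function of the previous runs. We always project $\widehat f$ on the unit ball of $\mathbb L^2$, and replace $\widehat V$ by $0$ when $\sum_v|\widehat V_v|>2$. On $\cF$ these operations do not increase the losses, and they bound them by $4$.

\begin{theo}\label{upper}
For all $n,d\ge3$ and $\sigma\in[0,1]$, the estimators of Sections~\ref{select.st}, \ref{iid.st} and~\ref{design.st} achieve respectively
\[
\Rm{iid}\le L^Ct_n^{\gamma_1},\qquad \Rs{iid}\le L^Ct_n^{\gamma_2},\qquad \Rs{seq}\le L^Cn^{-\gamma_3}.
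\]
\end{theo}

\begin{theo}\label{lower}
For all $n\ge C$, $d\ge Cn\log^2n$ and $\sigma\in[0,1]$,
\[
\Rm{seq}\ge\frac{t_n^{\gamma_1}}{\log^Cn},\qquad
\Rs{iid}\ge\frac{t_n^{\gamma_2}}{\log^Cn},\qquad
\Rs{seq}\ge\frac{(\sigma^2/n)^{\gamma_3}}{\log^Cn}.
\]
\end{theo}

These theorems call for some comments.
\begin{itemize}
\item Both losses are in units of variance. The indices can be estimated at a faster rate than the metamodel exactly when $4\alpha^2>k+1$. Otherwise the three exponents equal $\kappa$.
\item No design improves the exponent for the metamodel. For fixed $\sigma>0$, a design improves the exponent for the indices exactly when $8\alpha^2>(2\alpha+1)(k+1)$.
\item For a deterministic code observed on an $n$-sample, the two rates are $n^{-\gamma_1/(1-\gamma_1)}$ and $n^{-\gamma_2/(1-\gamma_1)}$.
\item The simulations of \cite{HT} use $k=3$. The exponents $(\gamma_1,\gamma_2,\gamma_3)$ are then $(1/5,2/9,1/4)$ for the Mat\'ern kernel and $(1/6,1/6,1/6)$ for the Brownian kernel.
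\item The proof shows that with probability at least $1-1/n$ the estimators of Sections~\ref{select.st} and~\ref{iid.st} select no inactive group: $m_v=0$ implies $\widehat f_v=0$ and $\widehat V_v=0$.
\item These two estimators use the values of $\alpha$ and $\sigma$. We have not optimized the logarithmic factors. We do not determine $\Rs{seq}$ for vanishing $\sigma$ when $4\alpha^2>k+1$.
\end{itemize}

\subsection{A two-scale inequality}
The three upper bounds come from one inequality, in which the squared coefficients are truncated at a level $t$ and the components at a level $s$.

\begin{theo}\label{twoscale}
For all $d$, $m\in\cF$, $s>0$ and $0<t\le1$,
\[
\Xi(s,t):=\sum_{v\in\cP_k}\min\Big\{s,\sum_{\lambda\in\Lambda_v}\min(\theta_\lambda^2,t)\Big\}\le C\log^k(e/t)\,\big(s^{1/(k+1)}+t^\kappa\big).
\]
\end{theo}

It also tells us what can be obtained by counting groups. Let $S_f=\{v:f_v\neq0\}$.

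\begin{corr}\label{groups}
For $0<t\le c$ and $d\ge C/t$, with the infimum taken over square-integrable $f$,
\[
\frac{c\,t^{\gamma_3}}{\log(1/t)}\le\sup_{m\in\cF}\ \inf_f\big\{\|m-f\|_2^2+t|S_f|\big\}\le C\log^k(1/t)\,t^{\gamma_3}.
\]
\end{corr}

For fixed $\sigma>0$, the oracle inequality of \cite{HT} charges at least a constant times $t=n^{-\beta_1}$ per group. The best rate that a bound of this form can give on $\cF$ is thus $n^{-\beta_1\gamma_3}$, up to logarithms. We have $\beta_1\gamma_3<\gamma_1$ exactly when $2\alpha<k+1$. For the Brownian kernel and $k=3$ this rate is $n^{-1/9}$, while the minimax rate is $n^{-1/6}$.

\section{Sketch of proof}\label{sketch.st}

Two kinds of bounded models with variance about $1/N$ explain the minimum in \eqref{exponents}. In a \emph{dense} model, $k$ blocks of $N$ variables interact through $N^k$ small random components. In a \emph{switch} model, the value of one input decides which blocks of $N$ variables are active, as in the Boolean address function \cite{NS}. Dense models give the exponents $\beta_i/(k+1)$ and switch models give $\kappa$. Theorem~\ref{twoscale} says that nothing worse can occur.

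To prove it, we fix wavelet levels with resolution $q$ and choose one location for each variable. The corresponding coefficients, multiplied by $\sqrt q$, define a bounded multilinear form. By Littlewood's argument, all but $O(1/N)$ of their sum of squares involves only $O(N)$ variables. These variables depend on the chosen locations, and stopping here would only give the exponent $k\kappa/(k+1)$, which is always smaller than $\gamma_1$. The main step, Lemma~\ref{array}(ii), shows that if the entries are at most $N^{-k/2}$, then a single set of $O(N)$ variables works on average over the locations.

For small $\sigma$, the part of $m$ that has not been learned acts as noise. In the upper bounds we show that its second moment stays small conditionally on any $k$ inputs. In the lower bounds we show that a random model can imitate white noise of the same variance on an $n$-sample. This accounts for the second term of \eqref{tn}.

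\section{Proofs}\label{proofs.st}

The lemmas are stated where they are needed and proved in Section~\ref{lemmas.st}.

\subsection{Proof of Theorem~\ref{twoscale}}\label{twoscale.st}
Let $w=(w_\ga)$ be a non-negative array indexed by $\ga=(a_1,\dots,a_r)\in\{1,\dots,d\}^r$, with $1\le r\le k$. We call it \emph{admissible} if
\[
\sum_{a=1}^d\Big(\sum_{\ga:\,a_i=a}w_\ga\Big)^{1/2}\le1\qquad\text{for }i=1,\dots,r .
\]
Admissibility is preserved by decreasing the entries, and by passing to a slice, that is, by fixing some but not all of the indices.

A \emph{configuration} is a family $y=(y_{i,a})_{i\le r,\,a\le d}$, where each $y_{i,a}$ ranges over a given finite set. We write $\E_y$ for the expectation when the $y_{i,a}$ are independent and uniform.

\begin{lem}\label{array}
\textup{(i)} If $w$ is admissible and all its entries are at most $h$, then $\sum_\ga w_\ga\le Ch^{1/(r+1)}$.

\textup{(ii)} Suppose that $w_\ga(y)$ depends only on $(y_{1,a_1},\dots,y_{r,a_r})$ and that $w(y)$ is admissible for every $y$. If $w_\ga(y)\le h$ and $\E_yw_\ga\le s$ for all $\ga$ and $y$, then
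\[
\E_y\sum_\ga w_\ga\le C\big(s^{1/(r+1)}+h^{1/r}\big).
\]
\end{lem}

Fix $r\le k$ and a vector of levels $\gj=(j_1,\dots,j_r)$, and put $q=2^{j_1+\dots+j_r}$. For a configuration with $y_{i,a}\in I_{j_i}$, let
\[
c_\ga(y)=\sqrt q\int m(\gx)\prod_{i=1}^r\psi_{j_i,y_{i,a_i}}(x_{a_i})\,d\gx
\]
if the $a_i$ are distinct, and $c_\ga(y)=0$ otherwise.

\begin{lem}\label{littlewood}
For $m\in\cF$ and every $y$, the array $(C_0^{-1}c_\ga(y)^2)$ is admissible.
\end{lem}

By \eqref{smooth}, $c_\ga(y)^2\le Cq^{1-2\alpha}$. For $C_0$ large enough, the array
\begin{equation}\label{wt}
w^t_\ga(y)=C_0^{-1}\min\{c_\ga(y)^2,qt\}
\end{equation}
is therefore admissible, with entries at most
\begin{equation}\label{hq}
h_q:=\min\{qt,q^{1-2\alpha}\}\le(qt)^{1-\frac1{2\alpha}}(q^{1-2\alpha})^{\frac1{2\alpha}}=t^{k\kappa}.
\end{equation}
For distinct $a_i$, let $\epsilon_\ga$ be the sum of $\min(\theta_\lambda^2,t)$ over the indices $\lambda\in\Lambda_{\{a_1,\dots,a_r\}}$ that have level $j_i$ in the variable $a_i$ for each $i$. Since $|I_j|\le C2^j$, we have $\epsilon_\ga\le C\E_yw_\ga^t$. By subadditivity of $\min(s,\cdot)$,
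\[
\Xi(s,t)\le C\sum_{r,\gj}\Xi_{r,\gj},\qquad \Xi_{r,\gj}=\sum_\ga\min(s,\E_yw^t_\ga).
\]
We may assume $s\le1$, because $\Xi(s,t)\le\|m\|_2^2\le1$. Lemma~\ref{array}(ii), applied to the array $w^t_\ga\min(1,s/\E_yw_\ga^t)$, and \eqref{hq} give
\[
\Xi_{r,\gj}\le C\big(s^{1/(k+1)}+t^\kappa\big).
\]
We use this bound for the pairs $(r,\gj)$ with $q\le t^{-A}$, where $A$ is a constant. There are at most $C\log^k(e/t)$ of them. For the other pairs, Lemma~\ref{array}(i) gives $\Xi_{r,\gj}\le Cq^{-(2\alpha-1)/(k+1)}$. At most $k(J+1)^{k-1}$ pairs have $q=2^J$, so these terms add up to at most $Ct$ if $A$ is large enough. \qed

\subsection{Proof of Theorem~\ref{upper}}
We use two consequences of the previous section. Let $\varphi_t(x)=\min(x,\sqrt{tx})$.

\begin{lem}\label{local}
Let $m\in\cF$, $0<t\le1$ and $g=\sum_{\lambda\in\Lambda}g_\lambda\psi_\lambda$ with $g_\lambda^2\le\min(\theta_\lambda^2,t)$. For every set $u$ with $0\le|u|\le k$, almost surely,
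\[
\E[g^2(\gX)\mid\gX_u]\le C\log^{2k}(e/t)\,t^{\gamma_1}.
\]
\end{lem}

\begin{lem}\label{sqrt}
For $m\in\cF$ and $0<t\le1$, $\ \sum_v\varphi_t(V_v)\le C\log^k(e/t)\,t^{\gamma_3}$.
\end{lem}

If $T<0$ or $b<2$, then $t_n\ge L^{-C}$ and the first two bounds are trivial. Otherwise $b\ge n/(CL^2)$, where $C$ does not depend on $C_2$.

By the inequalities of Chebyshev and Hoeffding, the median of $B$ independent copies of a variable lies within two standard deviations of its mean with probability at least $1-e^{-B/8}$. We apply this, conditionally on the previous batches, to each of the at most $(nd)^C$ medians that are computed. For $C_1$ large enough, all these bounds hold on an event of probability at least $1-1/n$. Its complement adds at most $4/n$ to the risks, so we work on this event.

\medskip\noindent\underline{The metamodel.}
We show by induction on $i\le T$ that for all $\lambda\in\Lambda$,
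\begin{equation}\label{invariant}
|\widehat\theta^{\,i}_\lambda|\le|\theta_\lambda|\mathbf 1\{\theta_\lambda^2\ge\tau_i\},\qquad
(\theta_\lambda-\widehat\theta^{\,i}_\lambda)^2\le\min(\theta_\lambda^2,9\tau_i).
\end{equation}
This is clear for $i=0$. It also holds for every $i$ when $q_\lambda>n^2$, since then $\theta_\lambda^2\le Cn^{-2}\le\tau_i$ by \eqref{smooth}.

Assume \eqref{invariant} at step $i$. Lemma~\ref{local} with $t=\min(9\tau_i,1)$ shows that a new observation satisfies, for all $|v|\le k$,
\begin{equation}\label{condvar}
\E\big[(Y-\widehat f^{\,i}(\gX))^2\mid\gX_v\big]\le\sigma^2+L^C\tau_i^{\gamma_1}\le b\tau_i/8 .
\end{equation}
The last inequality holds for $C_2$ large enough, because $\tau_i\ge L^{C_2}\sigma^2/n$ and $\tau_i^{1-\gamma_1}\ge L^{2C_2/3}/n$. If $i<T$, the block averages in the next batch have mean $\theta_\lambda-\widehat\theta^{\,i}_\lambda$ and, by \eqref{condvar}, variance at most $\tau_{i+1}/4$. Thus $|\widehat\theta^{\,i}_\lambda+\delta_\lambda-\theta_\lambda|\le\sqrt{\tau_{i+1}}$, and soft thresholding at $2\sqrt{\tau_{i+1}}$ gives \eqref{invariant} at step $i+1$.

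Since $\tau\le2L^{C_2}t_n$, Lemma~\ref{local} with $u=\emptyset$ now gives $\|\widehat f-m\|_2^2\le L^Ct_n^{\gamma_1}$.

\medskip\noindent\underline{The indices from an $n$-sample.}
By \eqref{invariant}, $\|\widehat f_v\|_2^2\le V_v\mathbf 1\{V_v\ge\tau\}$. Hence, by \eqref{condvar} with $i=T$,
\[
|A_v-\langle\widehat f_v,g_v\rangle|\le\sqrt\tau\,\|\widehat f_v\|_2\le\varphi_\tau(V_v).
\]
Consider the vector $(\xi_i\psi_\lambda(\gX_i))$ indexed by the $\lambda\in\Lambda_v$ with $q_\lambda\le Q$. Let $p$ be its dimension, $\mu$ its mean, $\Sigma$ its covariance matrix, and $G_v=\|\mu\|^2$. The coordinates of $\mu$ are the $g_\lambda$, so $G_v\le\|g_v\|_2^2\le V_v$. By \eqref{condvar}, the eigenvalues of $\Sigma$ are at most $b\tau/8$. The $U$-statistic of one block has mean $G_v$ and variance
\[
\frac4b\mu^\top\Sigma\mu+\frac{2\tr\Sigma^2}{b(b-1)}\le\tau G_v+\frac{p\tau^2}{16}.
\]
We have $\tau\sqrt Q=Q^{-2\alpha}=\tau^{\beta_2}$. For $C_3$ large enough, \eqref{smooth} therefore gives $s\ge\max(4\tau,\tau\sqrt p)$ and $\|g_v\|_2^2-G_v\le s$. In particular
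\[
|U_v-G_v|\le2\sqrt{\tau G_v}+s/2 .
\]
If $G_v\le s$, then $U_v\le3s$ and the thresholded statistic estimates $G_v$ with error $G_v$. If $G_v>s$, its error is at most $|U_v-G_v|+3s\le2\varphi_\tau(V_v)+4s$. Returning to \eqref{expand}, we get in both cases
\[
|\widehat V_v-V_v|\le5\min(s,\|g_v\|_2^2)+4\varphi_\tau(V_v).
\]
By \eqref{invariant}, $\sum_v\min(s,\|g_v\|_2^2)\le9\,\Xi(s,\tau)$. Theorem~\ref{twoscale} and Lemma~\ref{sqrt} then bound the total error by $L^C(\tau^{\beta_2/(k+1)}+\tau^\kappa+\tau^{\gamma_3})\le L^Ct_n^{\gamma_2}$.

\medskip\noindent\underline{The indices from a chosen design.}
Take $t=CL^2/n$, so that $\eta_I^2\le t$ and $\eta_{i-1}^2/M_i\le t$ for all $i\le I$. We may assume $t\le1$. Given $\gx^\pm$, the variable $Y\prod_{a\in v}z_a$ has mean $\phi_v$ and is sub-Gaussian with variance factor $2$. Outside an event of probability $\pi_0=2(nd)^{-C_4/4}$ or less, its average over $2^i$ runs is within $\eta_i$ of $\phi_v$, and then
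\begin{equation}\label{level}
0\le\phi_v^2-\widehat\phi_{v,i}^{\,2}\le\min(\phi_v^2,4\eta_i|\phi_v|).
\end{equation}
This also holds for $i=0$, because $\eta_0\ge1\ge|\phi_v|$. Thus $|\Delta_{v,i}|\le\min(\phi_v^2,4\eta_{i-1}|\phi_v|)$ with probability at least $1-2\pi_0$, and $|\Delta_{v,i}|\le1$ always. It follows that
\[
\E|\overline\Delta_{v,i}-\E\Delta_{v,i}|\le\min\Big\{2\E|\Delta_{v,i}|,\ \big(\E\Delta_{v,i}^2/M_i\big)^{1/2}\Big\}\le C\varphi_t(W_v)+C\sqrt{\pi_0}.
\]
As $\varphi_t$ is increasing and subadditive, \eqref{inversion} gives $\sum_v\varphi_t(W_v)\le2^k\sum_v\varphi_t(V_v)$, which Lemma~\ref{sqrt} controls.

It remains to bound the bias. The function $F$ has degree at most $k$ and $|F|\le1$, so $\sum_v|\phi_v|^{2k/(k+1)}\le C$ by the Bohnenblust--Hille inequality on the cube \cite[Theorem 1.1]{DMP}. The sum defining $\widehat W_v$ telescopes in expectation to $\E\widehat\phi_{v,I}^{\,2}$. By \eqref{level},
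\[
\sum_v|\E\widehat W_v-W_v|\le(4\eta_I)^{\frac2{k+1}}\,\E\sum_v|\phi_v|^{\frac{2k}{k+1}}+|\cP_k|\pi_0\le Ct^{\frac1{k+1}}+|\cP_k|\pi_0 .
\]
For $C_4$ large enough $|\cP_k|\sqrt{\pi_0}\le1/n$, and so $\E\sum_v|\widehat W_v-W_v|\le L^Cn^{-\gamma_3}$. Finally, the inversion \eqref{inversion} multiplies $\ell^1$ errors by at most $3^k$. \qed

\subsection{Proof of Theorem~\ref{lower}}\label{lower.st}
We first define the two families of models. Let $e(x)=\sqrt2(\cos2\pi x,\sin2\pi x)$. For a block $J$ of $N$ variables, let $E_{J,q}(\gx)=(e(\ell x_a))_{a\in J,\,1\le\ell\le q}\in\R^{2Nq}$ and $E_J=E_{J,1}$. All the blocks below are disjoint, and $N$ is large.

\emph{Dense family.} For an integer $1\le q\le N^{(k+1)/(2\alpha)}$, let
\[
\Phi=E_{J_1,q}\otimes E_{J_2}\otimes\dots\otimes E_{J_k},\qquad D=q(2N)^k .
\]
The coordinates of $\Phi$ split into $N^k$ groups of size $p=2^kq$, according to the set $v$ of variables on which they depend.

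\emph{Switch family.} Let $q=\lfloor N^{k/(2\alpha-1)}\rfloor\ge4$. Fix a smooth function $\chi$ supported in $[-1,1]$ with $\sum_{\ell\in\mathbb Z}\chi^2(x-\ell)=1$, and put $\chi_\ell(x)=\sum_{i\in\mathbb Z}\chi(qx-\ell-qi)$ for $1\le\ell\le q$. On $[0,1]$ we have $\sum_\ell\chi_\ell^2=1$, $\int\chi_\ell^2=1/q$ and $\|\chi_\ell\|_{H^\alpha}\le Cq^{\alpha-1/2}$. With blocks that do not contain the first variable, let
\[
\Phi=\big(\sqrt q\,\chi_\ell(x_1)\,E_{J_{\ell,1}}\otimes\dots\otimes E_{J_{\ell,k-1}}\big)_{1\le\ell\le q},\qquad D=q(2N)^{k-1}.
\]
Here the groups have size $p=2^{k-1}$, and each corresponding set $v$ contains the first variable.

In both families $\Phi$ takes values in $\R^D$, involves at most $CD$ variables, and satisfies
\begin{equation}\label{isotropy}
\E\,\Phi(\gX)\Phi(\gX)^\top=\mathrm{Id},\qquad\|\Phi(\gx)\|^2=D\quad\text{for all }\gx .
\end{equation}
Let $m_\vartheta=\langle\vartheta,\Phi\rangle$, and let $\vartheta_v$ be the part of $\vartheta$ in the group $v$. Then $V_v=\zeta\|\vartheta_v\|^2$, with $\zeta=1$ in the dense family and $\zeta=1-q(\int\chi_\ell)^2\ge1-2/q\ge1/2$ in the switch family. Moreover $DN$ is of the order of $N^{1/\gamma}$, where
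\begin{equation}\label{families}
\gamma=\frac{\beta_1}{k+1}\ \text{ (dense, $q$ maximal)},\qquad
\gamma=\frac1{k+1}\ \text{ (dense, $q=1$)},\qquad
\gamma=\kappa\ \text{ (switch)}.
\end{equation}
Put $\omega=c_0/(DN\log N)$.

\begin{lem}\label{prior}
For every $A>0$ there is $c_0\in(0,1)$ such that the following holds for $N$ large enough. If the coordinates of $\vartheta$ are independent centered Gaussian variables with variances at most $\omega$, then $\PP(2m_\vartheta\notin\cF)\le N^{-A}$.
\end{lem}

Each prior below is one such random model, or the sum of two, with $N\ge n^c$. As $\cF$ is convex, we can choose $A$ so that the prior gives mass at most $n^{-2}$ to the complement of $\cF$. The losses are at most $C(1+\|m\|_2^2)$, which has a bounded second moment under the prior. By the Cauchy--Schwarz inequality, the minimax risk is at least the Bayes risk minus $C/n$. The Bayes risks found below are at least $n^{-1/2}/\log^Cn$, so it suffices to bound them.

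\medskip\noindent\underline{Step 1: sequential designs.}
Take a family from \eqref{families} with its exponent $\gamma$. Put
\[
t=\sigma^2/n+n^{-1/(1-\gamma)},\qquad N=\lceil C_5t^{-\gamma}\rceil,\qquad\vartheta\sim\mathcal N(0,\omega\,\mathrm{Id}).
\]
Then $D\le Cn$. If the first term of $t$ is the larger one, then $\omega\le\sigma^2/n$. Otherwise $D\ge2n$.

Each design point depends only on the past and on independent randomness. By induction on the runs, the posterior law of $\vartheta$ is Gaussian, with the covariance matrix $\Gamma$ that it would have if the realized design had been fixed. This matrix has the eigenvalue $\omega$ with multiplicity at least $D-n$. For $\sigma>0$, \eqref{isotropy} also gives $\tr\Gamma^{-1}=D/\omega+nD/\sigma^2$, and we have $\tr\Gamma\ge D^2/\tr\Gamma^{-1}$. In both cases,
\[
\tr\Gamma\ge\omega D/2\ge c\,t^\gamma/\log n .
\]
The posterior risk of any metamodel is at least $\tr\Gamma$. Choosing a family with $\gamma=\gamma_1$ proves the first bound.

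We turn to the indices. For a standard Gaussian variable $Z$ we have $\inf_{x,x'}\E|(x+Z)^2-x'|>0$, because the set $\{z:|(x+z)^2-x'|\le\epsilon\}$ has length at most $2\sqrt{2\epsilon}$. Let $\Gamma_v$ be the posterior covariance of $\vartheta_v$. In an eigenbasis of $\Gamma_v$, condition on all the coordinates of $\vartheta_v$ except one of largest variance. This shows that the posterior risk for $V_v$ is at least $c\tr\Gamma_v/p$. For the two families with $p\le2^k$, summing over the groups gives
\begin{equation}\label{bayes}
\E\sum_v|\widehat V_v-V_v|\ge c\,t^\gamma/\log n .
\end{equation}
One of these two families has $\gamma=\gamma_3$, which proves the third bound.

\medskip\noindent\underline{Step 2: a random model imitates noise.}
From now on the design is an $n$-sample. Take a family $\Phi'$ with $\gamma=\gamma_1$, with parameters $N',D',\omega'$ such that $D'$ is of the order of $n\log^2n$. Let $K$ be the $n\times n$ matrix with entries $K_{ii'}=\langle\Phi'(\gX_i),\Phi'(\gX_{i'})\rangle/D'$.

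\begin{lem}\label{gram}
For $n$ large enough, the event $\Omega$ on which all the eigenvalues of $K$ are at least $1/2$ has probability at least $1/2$.
\end{lem}

Let $m'=\langle\vartheta',\Phi'\rangle$ with $\vartheta'\sim\mathcal N(0,\omega'\mathrm{Id})$. Consider the prior $m=m_\vartheta+m'$, where $m_\vartheta$ is independent of $m'$ and uses other variables. Adding $m'$ does not change the $V_v$ of the groups of $m_\vartheta$. Given the design, the vector $(m'(\gX_i)+\sigma\varepsilon_i)_i$ is centered Gaussian with covariance $\sigma^2\mathrm{Id}+\omega'D'K$. On $\Omega$, it has the law of a white noise of variance
\[
\bar\sigma^2=\sigma^2+\omega'D'/2
\]
plus an independent Gaussian vector, which the statistician could simulate. The event $\Omega$ depends only on the variables of $m'$. The Bayes risk is therefore at least half of the Bayes risk for the groups of $m_\vartheta$ in the model $Y=m_\vartheta(\gX)+\bar\sigma\varepsilon$.

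Now $\omega'D'=c_0/(N'\log N')$ and $N'$ is of the order of $(n\log^2n)^{\gamma_1/(1-\gamma_1)}$. Hence $\bar t=\bar\sigma^2/n$ satisfies $t_n/\log^Cn\le\bar t\le2/n$. If $\gamma_2=\kappa$, the second bound follows from \eqref{bayes} for the switch family at noise level $\bar\sigma$.

\medskip\noindent\underline{Step 3: the case $\gamma_2=\beta_2/(k+1)$.}
Take the dense family with $q$ maximal and $N=\lceil C_6\bar t^{\,-\gamma_2}\rceil$. Then
\[
\omega\sqrt p\le CN^{-(k+1)}q^{-1/2}\le CN^{-1/\gamma_2}\le\bar t/2 .
\]
Also $p\le C\bar t^{\,-2/(4\alpha+1)}\le n$ for $n$ large, since $\bar t\ge n^{-3/2}/\log^Cn$ and $4\alpha+1>3$. Independently for each group, let $\vartheta_v=0$ with probability $1/2$, and $\vartheta_v\sim\mathcal N(0,\omega\,\mathrm{Id})$ otherwise. Lemma~\ref{prior} applies conditionally on these choices.

Fix $v$, reveal the other groups and subtract their contribution from the outputs. Let $\Psi$ be the $n\times p$ matrix of the coordinates of $\Phi(\gX_i)$ in the group $v$. Given the design, the outputs have law $\mathcal N(0,\bar\sigma^2\mathrm{Id})$ under the first choice and $\mathcal N(0,\bar\sigma^2\mathrm{Id}+\omega\Psi\Psi^\top)$ under the second. Since $\log(1+x)-x/(1+x)\le x^2/2$ for $x\ge0$, the Kullback divergence of the first law of the data from the second is at most
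\[
\frac{\omega^2}{4\bar\sigma^4}\E\tr\big((\Psi\Psi^\top)^2\big)=\frac{\omega^2}{4\bar\sigma^4}\big(np^2+n(n-1)p\big)\le\frac{\omega^2p}{2\bar t^{\,2}}\le\frac18 .
\]
By Pinsker's inequality their total variation distance is at most $1/4$.

Under the first choice $V_v=0$. Under the second, $V_v\ge\omega p/2$ with probability at least $1/2$. The two probabilities of the event $|\widehat V_v-V_v|\ge\omega p/4$ thus add up to at least $1-1/4-1/2=1/4$. The Bayes risk is at least $\omega p/32$ per group, hence at least $\omega D/32\ge c\,\bar t^{\,\gamma_2}/\log n$ in total. This proves the second bound. Each of our priors uses at most $Cn\log^2n$ variables. \qed

\subsection{Proof of Corollary~\ref{groups}}
The infimum equals $\sum_v\min(V_v,t)=\Xi(t,t)$, so the upper bound follows from Theorem~\ref{twoscale}. For the lower bound, take a family with $p\le2^k$ and $\gamma=\gamma_3$, with $N=\lceil C_5t^{-\gamma_3}\rceil$ and $\vartheta\sim\mathcal N(0,\omega\,\mathrm{Id})$. It uses at most $C/t$ variables, and $\omega\le t$. Hence $\E\sum_v\min(V_v,t)\ge c\omega D$, which is of the order of $1/(N\log N)$. By Lemma~\ref{prior} with $A=4$ and the Cauchy--Schwarz inequality, the event $m_\vartheta\notin\cF$ contributes at most $CN^{-2}$ to this expectation. \qed

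\subsection{Proofs of intermediate lemmas}\label{lemmas.st}

\subsubsection{Proof of Lemma~\ref{array}}
Write $Z_{i,a}=\sum_{\ga:a_i=a}w_\ga$. An admissible array has sum at most $1$, so we may assume $0<h,s\le1$. For a real number $N\ge1$, let $H_i=\{a:Z_{i,a}\ge N^{-2}\}$. Admissibility gives $|H_i|\le N$ and $\sum_{a\notin H_i}Z_{i,a}\le1/N$. Hence
\begin{equation}\label{box}
\sum_\ga w_\ga\le\frac rN+\sum_{\ga\in H_1\times\dots\times H_r}w_\ga .
\end{equation}
The last sum is at most $N^rh$, and $N=h^{-1/(r+1)}$ gives (i).

We now prove (ii). If $r=1$, the $y_{1,a}$ can be chosen separately, so $\sum_a\max_y\sqrt{w_a(y)}\le1$ and $\sum_a\E_yw_a\le\sqrt s$. Let $r\ge2$, and define $N$ by $1/N=\max(s^{1/(r+1)},h^{1/r})$. The sets $H_i$ depend on $y$, and we replace them by fixed sets. Put
\[
U_{1,a}(y)=\max_{|J_2|,\dots,|J_r|\le N}\ \sum_{\ga\in\{a\}\times J_2\times\dots\times J_r}w_\ga(y)\ \le\ Z_{1,a}(y).
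\]
This is a function of $y_{1,a}$ and of $y'=(y_{i,a'})_{i\ge2,\,a'\le d}$. For each $a$, fix a value $y^*_{1,a}$ that maximizes $\E_{y'}U_{1,a}$, and call the maximum $u_a$. Then $\E_yU_{1,a}\le u_a$.

Let $U=U_{1,a}(y^*_{1,a},y')$. For $i\ge2$, let $U^{(i,a')}$ be the same maximum under the additional constraint $a'\notin J_i$. It does not depend on $y_{i,a'}$. Take a box that attains $U$. Then $U-U^{(i,a')}$ lies between $0$ and the sum of the entries of this box with $a_i=a'$. Therefore
\[
0\le U-U^{(i,a')}\le N^{r-2}h\le N^{-2},\qquad\sum_{i\ge2,\,a'}\big(U-U^{(i,a')}\big)\le rU .
\]
The Efron--Stein inequality \cite[Theorem 3.1]{BLM}, in the form $\Var U\le\sum\E(U-U^{(i,a')})^2$, gives $\E U^2\le u_a^2+rN^{-2}u_a$. By H\"older's inequality $\E U\le(\E\sqrt U)^{2/3}(\E U^2)^{1/3}$, so
\[
\E\sqrt U\ge\frac{u_a}{\sqrt{u_a+rN^{-2}}}.
\]
The values $y^*_{1,a}$, $a\le d$, together with $y'$ form one configuration, at which the array is admissible. Summing over $a$, we get
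\[
\sum_a\frac{u_a}{\sqrt{u_a+rN^{-2}}}\le1 .
\]
The non-random set $H_1^*=\{a:u_a\ge N^{-2}\}$ thus satisfies
\[
|H_1^*|\le N\sqrt{r+1},\qquad\sum_{a\notin H_1^*}\E_yU_{1,a}\le\sqrt{r+1}/N .
\]

Define $U_{i,a}$ and $H_i^*$ in the same way for every $i$. The entries of the box $\prod_{i'}H_{i'}(y)$ with $a_i=a$ add up to at most $U_{i,a}(y)$. By \eqref{box},
\[
\sum_\ga w_\ga(y)\le\frac rN+\sum_{i=1}^r\sum_{a\notin H_i^*}U_{i,a}(y)+\sum_{\ga\in H_1^*\times\dots\times H_r^*}w_\ga(y).
\]
The expectation of the right-hand side is at most $C(1/N+N^rs)\le C/N$. \qed

\subsubsection{Proof of Lemma~\ref{littlewood}}
For a family $\mu=(\mu_a)_{a\le d}$ of finite measures on $[0,1]$, let
\[
P_r(\mu)=\sum_{|v|=r}\int m_v\prod_{a\in v}d\mu_a .
\]
Suppose that the $\mu_a$ are non-negative with masses $|\mu_a|\le1$, and let $\rho\in[0,1]$. Integrate $m$ against the product of the probability measures $\rho\mu_a+(1-\rho|\mu_a|)\,dx$. As $m_v$ has integral zero in each of its variables, the result is $m_0+\sum_{r\le k}\rho^rP_r(\mu)$. This polynomial in $\rho$ has degree at most $k$ and is bounded by $1$ on $[0,1]$. Hence $|P_r(\mu)|\le C$.

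By polarization,
\[
\sum_{a_1,\dots,a_r\text{ distinct}}\int m_{\{a_1,\dots,a_r\}}\,d\mu^1_{a_1}\cdots d\mu^r_{a_r}=\sum_{J\subseteq\{1,\dots,r\}}(-1)^{r-|J|}P_r\Big(\sum_{i\in J}\mu^i\Big).
\]
The left-hand side is multilinear in $(\mu^1,\dots,\mu^r)$. Splitting measures into positive and negative parts, we see that it is bounded by a constant when all the $\mu^i_a$ are signed measures of total variation at most $C$. By \eqref{wav} we may take $d\mu_a^i=z_{i,a}2^{j_i/2}\psi_{j_i,y_{i,a}}\,dx$ with arbitrary signs $z_{i,a}$. This gives
\[
\Big|\sum_\ga c_\ga(y)z_{1,a_1}\cdots z_{r,a_r}\Big|\le C .
\]

We finish as in \cite{Littlewood,BH}. Optimizing over the signs $z_{1,a}$ gives $\sum_a|R_a|\le C$, where $R_a=\sum_{\ga:a_1=a}c_\ga(y)z_{2,a_2}\cdots z_{r,a_r}$. Take the other signs independent and uniform. Khintchine's inequality for Rademacher chaos gives $\E|R_a|\ge c(\E R_a^2)^{1/2}=c(\sum_{\ga:a_1=a}c_\ga(y)^2)^{1/2}$. This proves the required bound for $i=1$, and the other indices are treated in the same way. \qed

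\subsubsection{Proof of Lemma~\ref{local}}
By \eqref{smooth} with $Q=t^{-1/(2\alpha+1)}$, each $v$ satisfies $\sum_{\lambda\in\Lambda_v}\min(\theta_\lambda^2,t)\le s_0:=Ct^{\beta_1}\log^k(e/t)$. Theorem~\ref{twoscale} gives
\[
\|g\|_2^2\le t+\Xi(s_0,t)\le C\log^{2k}(e/t)\,t^{\gamma_1}.
\]
The sum of the terms of $g$ that involve no variable of $u$ is independent of $\gX_u$, and its norm is at most $\|g\|_2$.

We sort the other terms according to the non-empty set $v\cap u=\{a_1,\dots,a_p\}$, the size $r=|v|$ and the vector of levels $\gj$. Here the variables of $v\setminus u$ are listed after $a_1,\dots,a_p$, in increasing order. Each of the resulting pieces has the form
\[
\sum_{\ell_1,\dots,\ell_p}g_{\ell_1,\dots,\ell_p}\prod_{i\le p}\psi_{j_i,\ell_i}(x_{a_i}),
\]
where the functions $g_{\ell_1,\dots,\ell_p}$ do not depend on $\gx_u$. By the triangle inequality and \eqref{wav}, its conditional second moment given $\gX_u$ is at most $C2^{j_1+\dots+j_p}\max\|g_{\ell_1,\dots,\ell_p}\|_2^2$.

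In the array \eqref{wt}, fix $y_{i,a_i}=\ell_i$ for $i\le p$ and average over the rest of the configuration. This gives
\[
2^{j_1+\dots+j_p}\|g_{\ell_1,\dots,\ell_p}\|_2^2\le C\,\E\sum_{a_{p+1},\dots,a_r}w^t_\ga(y).
\]
The last sum is a single entry, or the sum of an admissible slice of order $r-p\le k-1$. By Lemma~\ref{array}(i) it is at most $Ch_q^{1/k}$ for every $y$. The conditional $\mathbb L^2$ norm of the sum of all the pieces is thus at most
\[
C\sum_{r,\gj}h_q^{1/(2k)}\le C\log^k(e/t)\,t^{\kappa/2}.
\]
Here we used \eqref{hq} for $q\le t^{-1/(2\alpha)}$, and the geometric decay of $h_q=q^{1-2\alpha}$ for larger $q$. We conclude by noting that $\kappa\ge\gamma_1$. \qed

\subsubsection{Proof of Lemma~\ref{sqrt}}
Separating the cases $x\le t$ and $4^it<x\le4^{i+1}t$, we find that $\varphi_t(x)\le2\sum_{i\ge0}2^{-i}\min(x,4^it)$. Moreover
\[
\sum_v\min(V_v,4^it)\le C\log^k(e/t)(4^it)^{\gamma_3}.
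\]
For $4^it\le1$ this is Theorem~\ref{twoscale}, since the sum equals $\Xi(4^it,4^it)$. For $4^it>1$ it follows from $\sum_vV_v\le1$. The series $\sum_i2^{-i}4^{i\gamma_3}$ converges because $\gamma_3\le1/3$. \qed

\subsubsection{Proof of Lemma~\ref{prior}}
In this proof the constants may depend on $A$ but not on $c_0$. Since $D\le N^C$, with probability at least $1-N^{-A}/2$ all the squared coordinates of $\vartheta$ are at most $C\omega\log N=Cc_0/(DN)$.

Each Hoeffding component of $m_\vartheta$ comes from a single group $v$. In the switch family, a group gives two components, indexed by $v$ and $v\setminus\{1\}$. The squared RKHS norm of a component is at most $Cq^{2\alpha}\|\vartheta_v\|^2$. On the above event this is at most $Cc_0q^{2\alpha}N^{-(k+1)}$ in the dense family and $Cc_0q^{2\alpha-1}N^{-k}$ in the switch family. Both quantities are at most $1/4$ for $c_0$ small.

The supremum norm is bounded by the usual argument for random polynomials \cite{Kahane}. On the same event, $m_\vartheta$ is $N^C$-Lipschitz for the maximum norm on $[0,1]^d$. On each of the $q$ slabs $(\ell-1)/q\le x_1\le\ell/q$, it depends on at most $2kN$ variables. There is thus a fixed grid of at most $\exp(CN\log N)$ points on which the maximum of $|m_\vartheta|$ is at least $\|m_\vartheta\|_\infty-1/4$. By \eqref{isotropy}, each $m_\vartheta(\gx)$ is Gaussian with variance at most $c_0/(N\log N)$, so
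\[
\PP(|m_\vartheta(\gx)|>1/4)\le2\exp\big(-N\log N/(32c_0)\big).
\]
For $c_0$ small, a union bound over the grid ends the proof. \qed

\subsubsection{Proof of Lemma~\ref{gram}}
We use \cite[Theorem 5.62]{Vershynin}. It states that if $D'\ge n$ and $D'K$ is the Gram matrix of $n$ independent vectors of $\R^{D'}$ with identity second moment matrix and norm $\sqrt{D'}$, then
\[
\E\|K-\mathrm{Id}\|_{\mathrm{op}}\le C\sqrt{\iota\log n},\qquad\text{where }\ \iota=\E\max_i\sum_{i'\ne i}K_{ii'}^2 .
\]
Its assumptions hold by \eqref{isotropy}, and it remains to bound $\iota$.

Let $i\neq i'$. In the dense family, $K_{ii'}$ is a product of factors bounded by $1$. One of them is the average of $\cos2\pi(X_{i,a}-X_{i',a})$ over a block of $N'$ variables. In the switch family, the Cauchy--Schwarz inequality bounds $|K_{ii'}|$ by the largest modulus of $q\le n^C$ such products. By Hoeffding's inequality, $\PP(K_{ii'}^2>\epsilon)\le n^{-4}$ for $\epsilon=C\log n/N'$.

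Given $\gX_i$, the variables $\min(K_{ii'}^2,\epsilon)$, $i'\ne i$, are independent, with means at most $1/D'$ by \eqref{isotropy}. Since $e^x\le1+2x$ on $[0,1]$,
\[
\E\exp\Big(\frac1\epsilon\sum_{i'\ne i}\min(K_{ii'}^2,\epsilon)\Big)\le\exp\Big(\frac{2n}{\epsilon D'}\Big).
\]
Summing over $i$ and using Jensen's inequality, we get $\iota\le2n/D'+\epsilon\log n+n^{-2}$. As $D'$ is of the order of $n\log^2n$ and $N'\ge n^c$, the product $\iota\log n$ tends to $0$. Markov's inequality gives the result. \qed

\end{document}
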